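# Agnostic Learning of Large Mixtures of Probabilistic Automata in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

**Abstract :** A probabilistic finite automaton (PFA) can be learned by searching a grid of parameters, in a time whose exponent grows with the size of the automaton. We show that the exponent can be made an absolute constant, even if the data mix many automata and even if they follow no automaton at all. Let $P$ be any stochastic language giving probability at most $\epsilon^2$ to words longer than $L$. Let $\mathrm{opt}$ be its Hellinger distance to the mixtures of $n$ PFA, each having at most $s$ states and transitions in all. From independent words, in time $2^{s^{O(1)}}(nL/\epsilon)^{O(1)}$ and with probability $9/10$, we compute a PFA at Hellinger distance at most $27\,\mathrm{opt}+O(\epsilon)$ from $P$. No rank, mixing or separation condition is required, and the alphabet is unrestricted. The output is a mixture of PFA with at most $s^2$ states each, possibly more than $n$ of them.

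**Topics:** grammatical inference, stochastic languages, probabilistic automata, agnostic learning, parameterized complexity.

## 1 Introduction

Probabilistic finite automata (PFA) define probability distributions over words. Denis and Esposito (1) proved that their structure and parameters can be identified in the limit with probability one. Their algorithm searches a grid of parameter values. They point out that it is inefficient, and they propose looking for rich subclasses with better learning properties.

Grid search also gives finite sample guarantees, as in the work of Abe and Warmuth (2). For an automaton of size $s$, words of length $L$ and precision $\epsilon$, the grid has $(L/\epsilon)^{O(s)}$ points. Maximizing the likelihood over mixtures of grid points handles many automata at once, but $s$ stays in the exponent. A bound polynomial in $s$ is not expected, since deterministic PFA already encode parity with noise (3).

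Faster algorithms rely on further assumptions. For deterministic PFA, states must be distinguishable (4; 5). Spectral methods for hidden Markov models need well conditioned matrices (6; 7). Mixtures of Markov chains have been learned under non degeneracy, or under mixing and separation (8; 9). All hidden Markov models can be learned in polynomial time if the learner may query continuations of chosen prefixes (10; 11).

Here we use independent words only, and we remove $s$ from the exponent in a setting which is wider than that of (1) in two ways.

- The class of comparison consists of all mixtures of $n$ PFA of size at most $s$. The running time is $2^{s^{O(1)}}(nL/\epsilon)^{O(1)}$, so the total number of states and letters may be large. Components may be arbitrarily close to one another.
- The source is arbitrary, provided words longer than $L$ have probability at most $\epsilon^2$. In Hellinger distance, the output is within a constant factor of the best mixture, up to $O(\epsilon)$.

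The output may be larger than the best mixture, but it is a PFA. The undecidable problem of checking that a hypothesis is stochastic (1) therefore does not arise.

In this setting one cannot tell which words have the same origin, and guessing groups of such words would put $s$ back in the exponent. We therefore extract what is needed from *one word at a time*. Section 3 shows that a single typical word confines the parameters it has used to a short list of regions. On the right region, the distribution is very close to a polynomial of small degree in the parameters. Section 4 maximizes the likelihood over mixtures of these polynomials.

Several ingredients come from earlier work. Lemma 1 is a multiplicative form of the bound on the coin problem, and its proof follows the method of Brody and Verbin (13) and Steinberger (14). Polynomial inequalities were used for fixed-parameter agnostic learning of univariate Gaussian mixtures by Li and Schmidt (12). Our tests are conditional versions of Scheffé tests (15). The robustness of maximum likelihood over convex models is known from Baraud and Birgé (16), and the statistic by which we prove it appears in (22).

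## 2 Preliminaries

### 2.1 Automata and Stochastic Languages

A *multiplicity automaton (MA)* $A=\langle\Sigma,Q,\varphi,\iota,\tau\rangle$ has real transition weights $\varphi(q,a,r)$, initial weights $\iota(q)$ and terminal weights $\tau(q)$. The value $P_A(w)$ is the sum, over the paths reading $w$, of the products of their weights. A *PFA* is a trimmed MA with non negative weights such that $\sum_q\iota(q)=1$ and $\tau(q)+\sum_{a,r}\varphi(q,a,r)=1$ for all $q$. Then $P_A$ is a *stochastic language*, that is, a distribution on $\Sigma^*$.

The *size* of a PFA is its number of states plus its number of non null transitions. Let $\mathcal M(n,s)$ be the set of convex combinations of at most $n$ languages generated by PFA of size at most $s$. Letters are treated as atomic symbols.

An MA with non negative rational weights and finite positive total mass can be *normalized* into a PFA in polynomial time, without new states or transitions. Trim it and compute the mass $x(q)$ generated from each state. Multiply $\varphi(q,a,r)$ by $x(r)/x(q)$, divide $\tau(q)$ by $x(q)$, and take initial weights proportional to $\iota(q)x(q)$.

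For non negative summable functions, let
$$d_V(p,q)=\tfrac12\|p-q\|_1,\qquad d_H(p,q)=\|\sqrt p-\sqrt q\|_2 .$$
We have $d_H^2\le\|p-q\|_1$, and $d_V\le d_H$ for distributions. For distributions on pairs $(u,v)$, put $D=\sum_up(u)\,d_V(p(\cdot|u),q(\cdot|u))$. Then $D\le2d_V(p,q)$, and $d_V(p,q)$ is at most $D$ plus the distance between the laws of $u$. Conditional laws on null events are given a fixed default value.

### 2.2 Series and Closeness

A *series* $Z$ assigns a real number $Z(i,w,j)$ to states $i,j$ and words $w$ of some fixed length. Series are multiplied by concatenating words and summing over the middle state. The norm $\|Z\|=\max_i\sum_{w,j}|Z(i,w,j)|$ is submultiplicative. A series is *stochastic* if each row $Z(i,\cdot,\cdot)$ is a distribution. The marginal of this row on $w$ is the *word law* from $i$.

For distributions, write $p\approx_{x,\gamma}p'$ when
$$\textstyle\sum(p-e^xp')_+\le\gamma\quad\text{and}\quad\sum(p'-e^xp)_+\le\gamma .$$
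This is the relation used in approximate differential privacy (19). We apply it to stochastic series row by row. It is preserved by taking marginals, it implies $d_V\le e^x-1+\gamma$, and $\approx_{0,\gamma}$ means $d_V\le\gamma$. We need three more properties.

**(P1)** If $p\approx_{x,\gamma}p'$ and $q_u\approx_{x',\gamma'}q'_u$ for all $u$, the joint laws satisfy $pq\approx_{x+x',\gamma+\gamma'}p'q'$. Indeed, $\min(p,e^xp')\min(q,e^{x'}q')$ has mass at least $1-\gamma-\gamma'$.

**(P2)** If $p\approx_{x,\gamma}p'\approx_{x',\gamma'}p''$, then $p\approx_{x+x',\,e^{x'}\gamma+e^x\gamma'}p''$.

**(P3)** Given $p,p'$, there is a distribution $\hat p$ with $e^{-x}p\le\hat p\le e^xp$ and
$$\textstyle d_V(\hat p,p')\le\sum(p'-e^xp)_++\sum(e^{-x}p-p')_+ .$$
To obtain it, clip $p'$ to these bounds, then restore the total mass within them.

### 2.3 Tools and Constants

**Sign classes** (17, Chapter 13). Given $p$ polynomials of degree at most $d$ in $D$ variables, call *sign class* a maximal non empty set on which all their signs are constant. There are $(2pd)^{O(D)}$ sign classes. For rational coefficients of $b$ bits, one can list them, with an algebraic point in each and $b$ bits of its coordinates, in time $(2pd)^{O(D)}b^{O(1)}$. By adding one polynomial and using binary search, one can approximately maximize a polynomial over a bounded union of sign classes.

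**VC bounds** (15; 18). For a class of sets of VC dimension $v$, a sample of size $r$ meets every set of probability greater than $\alpha$, except with probability $2(2r+1)^v2^{-\alpha r/2}$. A sample of size $O(v/\alpha^2)$ estimates all their probabilities within $\alpha$, with probability $0.99$. Boolean combinations of $O(1)$ half-spaces of $\mathbb R^v$ have VC dimension $O(v)$.

**Constants.** Assume $s\ge2$ and $\epsilon\le1/2$. Let $h=c_1s^4$, and let $m$ be the least power of two above both $2^{s^{c_3}}$ and $(nL/\epsilon)^{10/h}$. Put
$$t_l=m^l,\quad N=m^h,\quad\eta=m^{-11},\quad\lambda=m^{-2}/20,\quad\delta_0=N^{-c_2s},\quad\delta=N^2\delta_0 .$$
The large absolute integers $c_1$ and $c_2$ are fixed in Theorem 1 and Lemma 8. Then $c_3$ is taken so large that every quantity of the form $(s\log m)^{s^{O(1)}}$ met below is at most $\sqrt m$. Note that
$$(nL/\epsilon)^{10}\le N\le2^{s^{O(1)}}(nL/\epsilon)^{10}.$$
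It is thus enough to work in time $N^{O(1)}$. Algebraic numbers used in later computations are replaced by approximations with $N^{O(1)}$ bits, whose errors are far below all tolerances.

## 3 Localizing the parameters from a single word.

### 3.1 Shapes

A *shape* consists of states $1,\dots,k$, a sink $0$, and a list $e_1,\dots,e_b$ of distinct labelled edges, with $k,b\le s$. The last edge has the form $(i,\#,0)$. The others carry letters of $\Sigma$ and avoid the sink. Each state $1,\dots,k$ is the origin of a listed edge, and the sink is the origin of none. The origin $q_0$ of $e_1$ is the *start*.

We add an *exit edge* $(i,\square,0)$ at every state, including the sink. A *parameter* $\theta$ assigns probabilities to the edges, with sum one at each state. Parameters form a polytope in at most $2s$ variables. Let $P^t_{\theta,i}$ be the law of the first $t$ letters emitted from state $i$.

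A run from $q_0$ is *complete* if it uses all the listed edges. Its *word* is what it emits before $\#$. It is *ordered* if, moreover, the first uses of the edges occur in the order of the list. Let $F_\theta(w)$ be the probability of an ordered run with word $w$.

Let $A$ be a PFA of size at most $s$, and view termination as an edge labelled $\#$. Classify its paths by their lists of edges in order of first use. This gives
$$P_A=\sum_{\text{shapes}}\iota(q_0)\,F_{\theta^*},\tag{A}$$
with at most $3\cdot s!$ terms. In each term, $\theta^*$ copies the probabilities of $A$ on the listed edges and puts the remainder on the exit edges.

Ordered runs are recognized by a counter with values in $\{0,\dots,b,\bot\}$. At value $c$, the edge $e_{c+1}$ increments it, and $e_1,\dots,e_c$ and the loop at the sink leave it unchanged. All other edges send it to the absorbing value $\bot$. Let $Y_\theta$ be the one-letter stochastic series on pairs (state, counter). It has at most $(s+1)(s+2)$ states and is affine in $\theta$. The word laws of $Y_\theta^t$ are the $P_{\theta,i}^t$. For $|w|<N$,
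$$F_\theta(w)=Y_\theta^N\big((q_0,0),\,w\#\square^{N-|w|-1},\,(0,b)\big).$$
The counter also shows that $F_\theta$ is computed by a non negative MA with at most $s^2$ states.

Fix a rational grid of $N^{O(s^2)}$ parameters such that each $\theta$ has a *rounding* $\bar\theta$ in the grid with $\|Y_\theta-Y_{\bar\theta}\|\le\delta/(2N)$. This grid is never enumerated.

### 3.2 A rigidity property

A small change of the parameters may be amplified along a long word. We show that if the word laws do not reveal this amplification, the final hidden state does not reveal it either.

**Lemma 1**
*Let $K_1,\dots,K_r$ and $\hat K_1,\dots,\hat K_r$ be stochastic matrices of order $\kappa$, with $r,\kappa\le m$ and $e^{-x}K_j\le\hat K_j\le e^xK_j$ entrywise. There is $\Lambda=(O(\log m))^\kappa$ such that, if $\Lambda x\le1$, then row by row*
$$K_1\cdots K_r\approx_{\Lambda x,\,m^{-10}}\hat K_1\cdots\hat K_r .$$

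**Proof.** Choose $\ell=O(\log m)$ so that $\gamma=2m^2(3/4)^\ell\le m^{-13}$. Consider any chain $K_1,\dots,K_r$ with a fixed start, at most $w$ states at each time before $r$, and a target set at time $r$. Let the matrices $V_j$ have null row sums and satisfy $|V_j|\le K_j$. Let $p(\beta)$ be the probability of the target under the matrices $K_j+\beta V_j$. We prove by induction on $w$ that
$$p'(0)\le(2\ell)^{w-1}(p(0)+w\gamma).\tag{B}$$
For $w=1$, only $V_r$ can be non null, so $p'(0)\le p(0)$. For $w>1$, add dummy states so that each time before $r$ has exactly $w$ states.

1. Order the states at time $j<r$ by their probability of leading to the target, breaking ties arbitrarily. For each state $i$ at time $j-1$, draw one successor from $K_j+V_j$ and one from $K_j-V_j$. Call the larger $f_j^+(i)$ and the smaller $f_j^-(i)$. The laws of $f_j^\pm$ have average $K_j$. Replacing $V_j$ by half their difference can only increase $p'(0)$. We may thus suppose that step $j$ applies $f_j^\pm$ with probability $(1\pm\beta)/2$.

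2. Make this choice in two stages. With probability $1/2$, the step is *frozen* and a fair coin chooses the map. Otherwise the probabilities are $(1\pm2\beta)/2$. We condition on the maps, the frozen steps and their coins, whose joint law does not depend on $\beta$.

3. Call step $j<r$ *live* if $f_j^+\ne f_j^-$. Two bijections with $f^+\ge f^-$ are equal, so one of the maps of a live step is not onto. Call *cut* a frozen step whose chosen map is not onto. Given the maps, live steps are cuts independently, each with probability at least $1/4$. Except with probability $m(3/4)^\ell$, any $\ell$ successive live steps include a cut.

4. In that case, merge the steps into segments, each ending at a cut or at time $r$. The derivative of the matrix of a segment is bounded entrywise by $2\ell$ times this matrix. Only $w-1$ states are possible after a cut. By induction, the conditional derivative is at most $(2\ell)^{w-1}(\tilde p+(w-1)\gamma)$, where $\tilde p$ is the conditional probability of the target. In the exceptional case it is at most $2m$. Averaging gives (B).

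On the segment from $K_j$ to $\hat K_j$, the difference $|\hat K_j-K_j|$ is at most $2x$ times the current matrix. By (B), applied in both directions, $\log(p+\kappa\gamma)$ varies by at most $\Lambda x$, where $\Lambda=2(2\ell)^{\kappa-1}$. Take each final state as target and sum. The total excess is at most $2\kappa^2\gamma\le m^{-10}$. □

**Proposition 1**
*Let $Z\approx_{x,\gamma}Z'$ be stochastic series with at most $(s+1)(s+2)$ states, where $m^{-3}\le x\le m^{-2}$ and $\delta_0\le\gamma\le m^{-10}$. Suppose that a set $\Pi$ of states satisfies:*

- *from every state, $Z$ ends outside $\Pi$ with probability at most $m^{-10}$;*
- *from every state of $\Pi$, the word laws of $Z^m$ and $Z'^m$ are within $m^{-10}$ in $d_V$.*

*Then $Z^m\approx_{\Gamma x,\,7m\gamma}Z'^m$, where $\Gamma=(\log m)^{O(s^2)}$.*

**Proof.** We treat the words of $Z$ as letters and put $\alpha=7m^{-10}$.

1. Let $b_i,b'_i$ be the word laws of $Z^r,Z'^r$ from $i$, for any $r\le m$. After one step of $Z$, continuing with $Z$ or with $Z'$ gives word laws within $2m^{-10}$. Then replace the first step by $Z'$. By (P1) and (P2), $b_i\approx_{x,\alpha}b'_i$ for *every* state $i$.

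2. Put $\mu_i(a,j,v)=Z(i,a,j)b_j(v)$ and define $\mu'_i$ likewise. Then $\mu_i\approx_{2x,2\alpha}\mu'_i$. Given the whole word, the hidden states form a Markov chain. Its transition matrix, when the remaining word is $av$, is
$$K_{av}(i,j)=\mu_i(a,j,v)/b_i(av).$$
Define $K'$ likewise. Use (P3) to replace each row of $K'_{av}$ by a row $\hat K_{av}$ within a factor $e^{3x}$ of $K_{av}$. We have
$$b'(K'-e^{3x}K)=(\mu'-e^{2x}\mu)+e^{2x}(b-e^xb')K,$$
$$b'(e^{-3x}K-K')=(e^{-2x}\mu-\mu')+e^{-3x}(b'-e^xb)K.$$
Hence, for $av$ drawn from $b'_i$, the mean distance between the rows $i$ of $\hat K_{av}$ and $K'_{av}$ is at most $7\alpha$.

3. Fix the initial state $i$. For a word $w$ of length $r$, let $p_w,p'_w,\hat p_w$ be the final laws of the three chains. The rows $i$ of $Z^r$ and $Z'^r$ are $b_i(w)p_w$ and $b'_i(w)p'_w$. Coupling step by step shows that $b'_i\hat p$ is within $7m\alpha$ of $b'_ip'$. Lemma 1 gives $p_w\approx_{3\Lambda x,\alpha}\hat p_w$ for every $w$. By (P1) and (P2),
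$$Z^r\approx_{4\Lambda x,\,23m\alpha}Z'^r\qquad(r\le m).$$

4. It remains to reduce the exceptional mass. By (P3), choose a stochastic series $\hat Z$ within a factor $e^x$ of $Z$, whose rows are within $2\gamma$ of those of $Z'$. The rows of $\hat Z^r$ are within $2m\gamma$ of those of $Z'^r$. With $y=4\Lambda x$ and $\zeta=167m^{-9}$, we get
$$Z^r\approx_{y,\zeta}\hat Z^r\quad\text{for all powers of two }r\le m.\tag{C}$$

5. Assume (C) for some $y\in[x,1]$ and some $\zeta$. Let $U=Z^r$ and $\hat U=\hat Z^r$, and suppose also that $U\approx_{z,\xi}\hat U$. Call an entry *large* if $U>e^{2y}\hat U$ there. In each row, large entries have $U$-mass at most $\zeta/(1-e^{-y})\le2\zeta/y$. For two consecutive entries, consider the excess
$$(U_1U_2-e^{z+2y}\hat U_1\hat U_2)_+ .$$
If the first is not large, the excess is at most $U_1(U_2-e^z\hat U_2)_+$. A similar bound holds if the second is not large. Otherwise we bound it by $U_1U_2$. Summing, and then exchanging $U$ and $\hat U$, we obtain
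$$U^2\approx_{z+2y,\;2\xi+(2\zeta/y)^2}\hat U^2 .$$

6. Start from $Z\approx_{y,0}\hat Z$ and double repeatedly. This yields (C) again, with $y(1+2\log_2m)$ in place of $y$ and $4m\zeta^2/y^2\le4m^7\zeta^2$ in place of $\zeta$. Each such round squares $4m^7\zeta$, which is initially at most $1/m$. After $O(\log s)$ rounds, $\zeta\le\delta_0$ and $y\le\Gamma x<1$. Returning from $\hat Z^m$ to $Z'^m$ gives exceptional mass at most $\delta_0+6m\gamma\le7m\gamma$. □

### 3.3 Polynomial approximations

Fix a shape and a parameter $\theta^*$ under which complete runs have positive probability. We write $*$ for $\theta^*$ in subscripts. For $j\ge1$, let $G_j<\infty$ be the expected number of visits to $j$ starting from $j$. Fix positive integers $\omega_1,\dots,\omega_k$ with $\sum_j\omega_j\le N$ and
$$G_j\le4k\,\omega_j\quad\text{for all }j.\tag{D}$$
They will be the numbers of visits of the observed run. Let $\hat\omega_j$ be the power of two with $\hat\omega_j\le\omega_j<2\hat\omega_j$. A state $j\ge1$ is *frequent at level $l$* if $\hat\omega_j\ge\eta t_l$.

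Divide the range of each $\theta_e+\delta_0$ into intervals of ratio $1+m^{-3}$. This divides the parameters into $m^{O(s)}$ *boxes*.

**Definition 1**
*A parameter $\theta$ is* accurate at level $l$ *if it lies in the box of $\theta^*$ and if, for all $l'<l$ and all states $i$ frequent at level $l'$,*
$$d_V\big(P_{\theta,i}^{t_{l'+1}},P_{*,i}^{t_{l'+1}}\big)\le80(l'+1)\eta .$$

**Lemma 2**
*If $\theta$ is accurate at level $l\le h$, then $Y_\theta^{t_l}\approx_{\lambda,\delta}Y_*^{t_l}$.*

**Proof.** Let $M$ be the transition matrix of $\theta^*$ on the states $1,\dots,k$, and let $a_t=M^t(i,j)$. Then $\sum_ta_t\le G_j$. The Cayley-Hamilton theorem for $M^r$ gives
$$a_t\le\sum_{c=1}^k\binom kc a_{t-cr}\qquad(1\le r\le t/k).$$
Summing over $r$ gives $\lfloor t/k\rfloor a_t\le2^kG_j$.

If $j$ is not frequent at level $l'$, then $t_{l'}>m^{11}$ and $G_j\le8k\eta t_{l'}$. So the probability of being in such a state after $t_{l'}$ steps is at most $16k^32^k\eta\le m^{-10}$. Also $80h\eta\le m^{-10}$. We can therefore apply Proposition 1 to $Z=Y_*^{t_{l'}}$ and $Z'=Y_\theta^{t_{l'}}$, taking for $\Pi$ the pairs whose state is frequent or is the sink.

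The common box gives $Y_*\approx_{m^{-3},\delta_0}Y_\theta$. After $l$ applications, the two indices are $m^{-3}\Gamma^l\le\lambda$ and $(7m)^l\delta_0\le\delta$. □

The algorithm builds sets $C_0\supseteq C_1\supseteq\cdots$, where $C_0$ is a box and each $C_l$ is a union of sign classes. It picks a point of $C_l$ and rounds it to a *reference* $\rho_l$. The sequence is *correct* if each $C_l$ contains $\theta^*$ and consists of parameters accurate at level $l$. In that case, Lemma 2 and (P2) give
$$Y_{\rho_l}^{t_l}\approx_{\lambda,2\delta}Y_*^{t_l},\qquad Y_\theta^{t_l}\approx_{2\lambda,4\delta}Y_{\rho_l}^{t_l}\quad(\theta\in C_l).\tag{E}$$

We now define series $\tilde Y_l(\theta)$ with polynomial entries. Let $q=c_2sh+1$ and $\tilde Y_0=Y_\theta$. Given $\tilde Y_l$, put $R=Y_{\rho_l}^{t_l}$ and $X=\tilde Y_l-R$. Expand $(R+X)^m$, and let $\tilde Y_{l+1}$ be the sum of the terms with fewer than $q$ factors $X$.

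**Lemma 3**
*The entries of $\tilde Y_l$, $l\le h$, have degree at most $m$ and involve at most $m$ monomials in all. Each entry, and each sum $\sum_w\tilde Y_l(i,w,j)$, can be computed in time $N^{O(1)}$. If $C_0,\dots,C_l$ is correct, $l<h$ and $\theta\in C_l$, then*
$$\|\tilde Y_{l+1}(\theta)-Y_\theta^{t_{l+1}}\|\le\delta .$$

**Proof.** The degree is at most $q^h$, and $(q^h+1)^{2s}\le m$. To compute an entry, cut the word into $m$ blocks, proceed recursively, and keep track of the number of factors $X$. Each term of the full expansion is a product of $t_l$ variables or grid coordinates, so coefficients have $N^{O(1)}$ bits. Summation over all words commutes with products and is handled in the same way.

Let $\xi_j$ be the error at level $j$, so that $\xi_0=0$. If $\xi_j\le\delta$, then (E) gives $\|X\|\le m^{-2}$. The omitted terms then have norm at most $\sum_{r\ge q}m^{-r}\le\delta_0$. Thus $\xi_{j+1}\le2m\xi_j+\delta_0$, and by induction $\xi_j\le(3m)^j\delta_0\le\delta$. □

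**Lemma 4**
*By adding $m^{O(1)}$ polynomials of degree at most $m$, one can split $C_l$ into $m^{O(s)}$ sign classes, called* cells*, in time $N^{O(1)}$. Each cell comes with a* representative*, the rounding of one of its points. If $C_0,\dots,C_l$ is correct then, except with probability $ke^{-m}$, every $\theta$ in a cell with representative $a$ satisfies*
$$d_V\big(P_{\theta,i}^{t_{l+1}},P_{a,i}^{t_{l+1}}\big)\le\eta\quad\text{for all }i.$$

**Proof.** Fix $i\ge1$, write $\rho=\rho_l$, and omit $i$ and $t_{l+1}$. Let $\tilde P_\theta(w)$ be the polynomial approximation of $P_\theta(w)$ given by $\tilde Y_{l+1}$. Draw $m^{14}$ words from $P_\rho$. For each of them, add the polynomials
$$\tilde P_\theta(w)-c\,m^{-12}P_\rho(w),\qquad c=0,\dots,3m^{12}.$$
Over all states and levels, at most $m^{28}$ polynomials are added.

Let $\chi_\theta$ be $\tilde P_\theta/P_\rho$ clipped to $[0,3]$. If $\theta,\theta'$ lie in one cell, the set $\{w:|\chi_\theta(w)-\chi_{\theta'}(w)|>m^{-12}\}$ contains no drawn word. This set is defined by $O(1)$ affine inequalities on the coefficients of the polynomial $\tilde P_\theta(w)/P_\rho(w)$, of which there are at most $m$. By the first VC bound, except with probability $e^{-m}$, all these sets have $P_\rho$-probability at most $m^{-12}$. Then $\|(\chi_\theta-\chi_{\theta'})P_\rho\|_1\le4m^{-12}$.

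By (E) and (P1), $P_\theta\approx_{2m\lambda,4m\delta}P_\rho$. With Lemma 3 this gives $\|P_\theta-\chi_\theta P_\rho\|_1\le5m\delta$ on $C_l$. The triangle inequality and the bound on rounding conclude. □

### 3.4 Choosing among the cells

Trying every cell at every level would cost $N^{O(s)}$. We show that the observed word makes the choice at all but $O(s^3)$ levels, a number independent of $h$.

Let $\bar P=\sum_{j\ge1}\omega_jP_{*,j}$. At level $l$, a *window* is a word $uv$ of length $t_{l+1}$ with $|u|=t_l$. Write $\mathbb E_i$ for the expectation under $P_{*,i}$.

**Definition 2**
*A level $1\le l<h$ is* quiet *if every state $i$ frequent at level $l$ satisfies*
$$\hat\omega_i\ge m^{26}t_l\qquad\text{and}\qquad\mathbb E_i\,d_V\big(P_{*,i}(\cdot|u),\bar P(\cdot|u)\big)\le\eta .$$

**Lemma 5**
*At most $200s^3$ of the levels $0,\dots,h-1$ are not quiet.*

**Proof.** Fix $i$. There are at most 37 levels at which $i$ is frequent and fails the first condition. We bound the number of levels at which it fails the second. Put $g=24k+50$, and define on $\mathbb R^{k+1}$ the seminorms
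$$\nu_t(y)=\tfrac12\Big\|\sum_{j=0}^ky_jP^t_{*,j}\Big\|_1,$$
which increase with $t$. For a word $u$, let $y(u)$ be the difference between the laws of the current state given $u$, under $P_{*,i}$ and under $\bar P$. Its coordinates sum to zero, and $\nu_t(y(u))\le1$.

Suppose the condition fails at a level $l\ge g$. The relative entropy of $P_{*,i}^{t_l}$ with respect to the normalization of $\bar P$ is at most $\log N\le m$. Apply the chain rule to the $m^g$ blocks of length $t_{l-g}$, then Pinsker's inequality. For some prefix length $p<t_l$, we get
$$\mathbb E_i\,\nu_{t_{l-g}}(y)\le m^{(1-g)/2},$$
where $y$ is evaluated at the prefix of length $p$. The failure of the condition and the inequality $D\le2d_V$ of Section 2.1 give $\mathbb E_i\,\nu_{t_{l+1}}(y)\ge\eta/2$. So $\nu_{t_{l+1}}(y)\ge\eta/4$ with probability at least $\eta/4$. By Markov's inequality, some value of $y$ satisfies both
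$$\nu_{t_{l+1}}(y)\ge m^{-12},\qquad\nu_{t_{l-g}}(y)\le m^{12-g/2}=m^{-12k-13}.$$

Suppose there are $k+1$ such levels $l_0<\dots<l_k$, with gaps greater than $g$, and let $y_0,\dots,y_k$ be their vectors. Choose linear forms $z_a$ with $|z_a|\le\nu_{t_{l_a+1}}$ and $z_a(y_a)\ge m^{-12}$. The entries of the matrix $(z_a(y_b))$ are bounded by 1, and those above the diagonal by $m^{-12k-13}$. Its determinant is at least
$$m^{-12(k+1)}-(k+1)!\,m^{-12k-13}>0 .$$
This is impossible, since the $y_b$ lie in a space of dimension $k$.

Hence the second condition fails at most $(k+1)(g+1)$ times. In all, at most $1+k(37+(k+1)(g+1))\le200s^3$ levels are not quiet. □

Given $l$, $i$, $\hat\omega$ and three grid parameters $\rho,a,b$, define the *test* $f_{a,b}$ on windows by
$$\phi(u)=\frac{\hat\omega_iP_{\rho,i}(u)}{\sum_{j\ge1}\hat\omega_jP_{\rho,j}(u)},\qquad B_u=\{v:P_{a,i}(v|u)>P_{b,i}(v|u)\},$$
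$$f_{a,b}(uv)=\phi(u)\big(\mathbb 1_{v\in B_u}-P_{a,i}(B_u|u)\big),$$
with $0/0=0$. There are at most $N^{O(s^2)}\le e^m$ tests.

**Definition 3**
*Consider a complete run, with states $S_0,S_1,\dots$ and letters $W_1,W_2,\dots$. It is* typical *if its numbers of visits $\omega_j$ satisfy (D) and if every test $f$, of window length $T$, satisfies*
$$\Big|\sum_p\big(f(W_{p+1}\cdots W_{p+T})-\mathbb E_{S_p}f\big)\Big|\le\frac\eta8\sum_p\mathbb E_{S_p}|f|+\frac{8Tm^2}\eta,\tag{F}$$
*where $p$ ranges over the times $p\le L$ such that $S_p\ne0$.*

This notion depends on the start and on the set of edges, but not otherwise on their order.

**Lemma 6**
*If complete runs have probability at least $1/N$, then a complete run is typical with conditional probability at least $1/2$.*

**Proof.** Let $\pi_r$ be the probability of a complete run with $r$ visits to $j$. Inserting a first return loop at the first visit to $j$ preserves completeness, and the loop and the old run can be recovered from the new run. So $\pi_{r+1}\ge(1-1/G_j)\pi_r$. It follows that, given completeness, $\omega_j>x$ has probability at least $(1-1/G_j)^x$ for every integer $x\ge0$. Take $x=\lfloor G_j/4k\rfloor$ and sum over $j$. Then (D) fails with conditional probability at most $1/4$.

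For (F), work without conditioning and split the sum according to $p$ modulo $T$. In each part, the terms $\xi_p$ are martingale differences, bounded by 2, with conditional variance at most $\mathbb E_{S_p}|f|$. Hence
$$\exp\sum_p\Big(\pm\frac\eta8\xi_p-\frac{\eta^2}{64}\mathbb E_{S_p}|f|\Big)$$
has expectation at most 1. By Markov's inequality, (F) fails for some test with probability at most $2Ne^{m-m^2}\le1/(4N)$. □

Given a word $w$ with $|w|\le L$, consider the $|w|+1$ windows of $w\#\square\square\cdots$ that start at positions $0,\dots,|w|$. At level $l$, take $\rho=\rho_l$. The *score* of a representative $a$ is
$$\max_{i,b}\ \frac1{\hat\omega_i}\Big|\sum_{\text{windows}}f_{a,b}\Big|,$$
where $i$ ranges over the frequent states and $b$ over the representatives. An empty maximum is 0. All scores can be estimated within $\eta$ in time $N^{O(1)}$, except with probability $e^{-m}$, by estimating each $P_{a,i}(B_u|u)$ within $\eta/N$ through sampling. A cell is *accepted* if the estimated score of its representative is at most $12\eta$.

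**Lemma 7**
*Let $w$, with $|w|\le L$, be the word of a typical run whose numbers of visits are the $\omega_j$. Suppose that level $l$ is quiet, that $C_0,\dots,C_l$ is correct, and that Lemma 4 and the estimation of scores succeed. If $C_{l+1}$ is the union of the accepted cells, then $C_0,\dots,C_{l+1}$ is correct.*

**Proof.** Fix a frequent state $i$. For a function $\psi$ of $u$, put
$$\langle\psi\rangle=\frac1{\hat\omega_i}\sum_u\phi(u)\bar P(u)\psi(u).$$
On words of length $t_l$, (E) shows that $\bar P$ lies between $e^{-\lambda}$ and $2e^\lambda$ times the denominator of $\phi$, up to errors of total mass $O(N\delta)$. Since $\phi\le1$, a second use of (E) gives, for $0\le\psi\le1$,
$$\langle\psi\rangle\le3\,\mathbb E_i\psi+\eta,\qquad\mathbb E_i\psi\le3\langle\psi\rangle+\eta .$$
In particular $\langle1\rangle\le4$. As $\hat\omega_i\ge m^{26}t_l$, the right side of (F) is at most $\eta\hat\omega_i$. So $\hat\omega_i^{-1}\sum f_{a,b}$ is within $\eta$ of
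$$\sigma(a,b)=\big\langle\bar P(B_u|u)-P_{a,i}(B_u|u)\big\rangle .$$
Write $D(a,b)=\langle d_V(P_{a,i}(\cdot|u),P_{b,i}(\cdot|u))\rangle$, and define $D(a,\bar P)$ likewise. By the choice of $B_u$,
$$|\sigma(a,b)|\le D(a,\bar P),\qquad D(a,b)\le|\sigma(a,b)|+D(b,\bar P).$$

Let $b$ represent the cell of $\theta^*$. By Lemma 4, the conditional laws of $b$ and $\theta^*$ are within $2\eta$ in $\mathbb E_i$-mean. Quietness then gives $D(b,\bar P)\le10\eta$. This holds for all frequent $i$, so the cell of $\theta^*$ is accepted.

Let $a$ represent an accepted cell. Then $|\sigma(a,b)|\le14\eta$, so $D(a,b)\le24\eta$. The conditional laws of $a$ and $\theta^*$ are thus within $75\eta$ in $\mathbb E_i$-mean. Since $i$ is also frequent at level $l-1$, their laws of $u$ are within $80l\eta+\eta$. By Lemma 4, every $\theta$ in the cell of $a$ satisfies
$$d_V\big(P^{t_{l+1}}_{\theta,i},P^{t_{l+1}}_{*,i}\big)\le(80l+77)\eta .$$
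The conditions at earlier levels are inherited from $C_l$. □

### 3.5 The localization algorithm

A *chart* consists of a shape, a set $C=C_h$, its reference $\rho=\rho_h$ and the series $\tilde Y=\tilde Y_h$. It is *valid* if, for all $\theta\in C$,
$$\|\tilde Y(\theta)-Y_\theta^N\|\le\delta\qquad\text{and}\qquad Y_\theta^N\approx_{2\lambda,4\delta}Y_\rho^N .$$

**Theorem 1**
*From one word $w$ of length at most $L$, one can compute at most $N$ charts in time $N^{O(1)}$. If $w$ is the word of a typical run for some shape and some parameter $\theta^*$ then, except with probability $me^{-m}$, one of the charts has this shape, is valid and contains $\theta^*$.*

**Proof.** Algorithm $\mathcal A$ explores all the branches below and abandons those on which a set $C_l$ is empty.

```
Input: a word w.
branch over the shapes whose letters are those of w,
    the vectors ω̂ of powers of two up to N, the boxes C_0,
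    and the sets I of at most 200 s^3 levels
for l = 0 to h-1 do
    compute ρ_l and split C_l into cells (Lemma 4)
    if l ∈ I then branch over the choice of one cell as C_{l+1}
    else C_{l+1} ← union of the accepted cells
    endif
endfor
Output: the chart of each surviving branch.
```

There are at most $m$ shapes, $m$ vectors $\hat\omega$ and $m$ sets $I$. The number of branches is therefore $m^{O(s^4)}$, with a constant that does not depend on $c_1$ or $c_2$. We choose $c_1$ so that this number is at most $N$.

Consider the branch with the right shape, vector and box, in which $I$ is the set of levels that are not quiet and the chosen cell always contains $\theta^*$. Lemma 5 allows this choice of $I$. By Lemmas 4 and 7, the sequence built on this branch is correct, except with probability $h(k+1)e^{-m}\le me^{-m}$. Its chart is valid by (E) and Lemma 3. □

## 4 Learning $\mathcal M(n,s)$ from an arbitrary source.

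### 4.1 Atoms

A polynomial approximation may take absurd values on rare words, and an arbitrary source may produce exactly these words. We remove them, for all the parameters of a chart at once.

Let $u_\theta$ be the probability that the run from $q_0$ has not reached the sink after $N$ steps. It bounds $\sum_{|w|\ge N}F_\theta(w)$. Put $Z_\theta=u_\theta+\sum_{|w|<N}F_\theta(w)$. Both $Z_\theta$ and $F_\theta(w)$, for $|w|<N$, are sums of entries of one row of $Y_\theta^N$. Let $z(\theta)$ and $\tilde F_\theta(w)$ be the corresponding polynomials obtained from $\tilde Y$.

A word $w$ with $|w|<N$ is *regular* for the chart if
$$|\tilde F_\theta(w)-F_\rho(w)|\le F_\rho(w)/2\quad\text{for all }\theta\in C.$$
This can be decided in time $N^{O(1)}$ by computing sign classes. The *atom* $a_\theta$ equals $\tilde F_\theta$ on regular words and 0 elsewhere. In every chart, valid or not, $0\le a_\theta\le2F_\rho$ for $\theta\in C$, and the atoms span a space of dimension at most $m$.

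**Lemma 8**
*In a valid chart, every $\theta\in C$ satisfies*
$$\sum_{|w|<N}|a_\theta(w)-F_\theta(w)|+|z(\theta)-Z_\theta|=O(N^{-2}).$$

**Proof.** Let $v(\theta)$ be the vector of the monomials of Lemma 3. As in the construction of barycentric spanners (20), choose points $\theta_r\in C$ such that the $v(\theta_r)$ form a basis of the span of $v(C)$ whose determinant is at least half the supremum, in absolute value. By Cramer's rule, $\tilde F_\theta=\sum_rc_r(\theta)\tilde F_{\theta_r}$ on $C$. Here the $c_r$ are at most $m$ polynomials of degree at most $m$, bounded by 2 on $C$.

Comparing each $c_r$ with the multiples of $N^{-3}$ in $[-2,2]$ divides $C$ into $N^{O(s)}$ classes, with a constant that does not depend on $c_2$. Pick one point $\theta^\circ$ in each class and put
$$e=\sum_{\theta^\circ}\big(|\tilde F_{\theta^\circ}-F_\rho|-F_\rho/4\big)_++N^{-3}\sum_r|\tilde F_{\theta_r}| .$$
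Then $|\tilde F_\theta-F_\rho|\le F_\rho/4+e$ pointwise, for all $\theta\in C$. Validity gives
$$\|e\|_1\le N^{O(s)}\delta+2mN^{-3}\le N^{-2}$$
if $c_2$ is large enough. A word that is not regular satisfies $F_\rho<4e$. Such words thus have mass $O(N^{-2})$ under $F_\rho$, and by validity under every $F_\theta$. The remaining errors are $O(\delta)$. □

### 4.2 Maximizing the likelihood

**Theorem 2**
*There is a randomized algorithm with the following property. It receives $s,n,L,\epsilon$ and independent words from any stochastic language $P$ such that $P(|w|>L)\le\epsilon^2$. It runs in time $2^{s^{O(1)}}(nL/\epsilon)^{O(1)}$. With probability at least $9/10$, it outputs a PFA $H$, which is a mixture of PFA with at most $s^2$ states each, such that*
$$d_H(P,P_H)\le27\inf_{M\in\mathcal M(n,s)}d_H(P,M)+O(\epsilon).$$
*All implied constants are absolute.*

**Proof.** Discard a word as soon as its length exceeds $L$. This moves $P$ by $O(\epsilon)$ in $d_H$, so we assume that $P$ is supported on words of length at most $L$. Fix $M\in\mathcal M(n,s)$ within $\epsilon$ of the infimum and put $d=d_H(P,M)$.

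1. *Charts.* Run $\mathcal A$ separately on $N^2$ words. Let $J\le N^3$ be the number of charts obtained, adding an arbitrary chart if there is none.

2. *The charts cover most of $M$.* The *type* of a run of $M$ consists of its component, its start and the set of edges that it uses. There are at most $nm$ types. Types whose probability, given the component and the start, is below $1/N$ have total mass at most $2^s/N\le\epsilon^2$.

   For any other type, let $\mathcal W$ be the set of words of its typical runs. Call the type *visible* if $P(\mathcal W)\ge1/N$. Let $\alpha$ be the total mass of the types of this kind that are not visible, and let $\mathcal U$ be the union of their sets $\mathcal W$. Then $P(\mathcal U)\le nm/N\le\epsilon^2$, while $M(\mathcal U)\ge\alpha/2$ by Lemma 6. Since $\sqrt{M(\mathcal U)}\le\sqrt{P(\mathcal U)}+d$, we get $\alpha\le2(d+\epsilon)^2$.

   Expand $M$ by (A), and let $M'$ be the sum of the terms of visible type. Then
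$$d_H(P,M')\le(1+\sqrt2)d+O(\epsilon).$$
   By Theorem 1, with probability at least $0.99$, the parameter of every term of $M'$ lies in a valid chart of the right shape. The coefficients of these terms sum to at most $3\cdot s!\le m$. A visible type has a typical run whose word has length at most $L$. So (D) bounds its expected time to the sink by $8sL$, and $u_{\theta^*}\le8sL/N\le\epsilon^2/m$.

3. *Optimization.* Let $\mu$ be the average of the functions $F_\rho$ over the charts, restricted to $|w|<N$. Draw $S=O(Jm/\epsilon^4)$ new words $w_1,\dots,w_S$. Call *vertices* the pair $(0,0)$ and the pairs $m\cdot(a_\theta,z(\theta))$, for $\theta$ in a chart. On their convex hull, consider the concave function
$$\Phi(p,z)=\frac1S\sum_{j:\,\mu(w_j)>0}\log\Big(\epsilon^2+\frac{p(w_j)}{\mu(w_j)}\Big)-z .$$
   We use the Frank-Wolfe method (21), starting from $(0,0)$. The derivative of $\Phi$ towards a vertex of a given chart is a polynomial in $\theta$ of degree at most $m$. In each chart, we maximize it within $\epsilon^2$.

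   Charts may be invalid, so each maximizer $\theta$ is checked. Estimate within $1/(4N)$ the quantity
$$\sum_{|w|<N}|a_\theta(w)-F_{\bar\theta}(w)|+|z(\theta)-Z_{\bar\theta}| .$$
   This is done by sampling runs of $\rho$ and $\bar\theta$, since $|a_\theta-F_{\bar\theta}|\le2(F_\rho+F_{\bar\theta})$. Discard the chart if the estimate exceeds $1/(2N)$. With $N^{O(1)}$ samples per check, all estimates are right with probability at least $0.99$. Then no valid chart is discarded, by Lemma 8, and the quantity is at most $1/N$ for every vertex that passes.

   If $(0,0)$ or a vertex that passes has derivative above $\epsilon^2$, move towards it. Otherwise stop. The second derivative on such a segment is at most $(2mJ/\epsilon^2)^2$ in absolute value, so a step of suitable fixed length gains $N^{-O(1)}$. The values of $\Phi$ stay between $2\log\epsilon$ and $\log(3mJ)+1$. The method therefore stops after $N^{O(1)}$ steps, at some pair $(p,z)$.

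4. *Comparison with $M'$.* Replace each term of $M'$ by its atom, to obtain a pair $(p^*,z^*)$ in the convex hull of $(0,0)$ and the vertices of valid charts. The derivative of $\Phi$ at $(p,z)$ towards $(p^*,z^*)$ is at most $2\epsilon^2$.

   Put $Q=p+\epsilon^2\mu$ and $Q^*=p^*+\epsilon^2\mu$. Extend them to one extra point, of $P$-probability zero, by the corresponding combinations of the $u_{\bar\theta}$ and of the $u_{\theta^*}$. Then
$$\|Q\|_1=z+O(\epsilon^2),\qquad\|Q^*\|_1=z^*+O(\epsilon^2),\qquad\|Q^*-M'\|_1=O(\epsilon^2).$$
   Let $g=(Q^*-Q)/(Q^*+Q)$, with $0/0=0$. Where $\mu>0$, we have $g\le(Q^*-Q)/(2Q)$. Hence the empirical mean of $g$ is at most $(z^*-z)/2+\epsilon^2$.

   On words, $Q$ and $Q^*$ lie in a space of dimension at most $Jm+1$, fixed before the $w_j$ were drawn. The sets $\{g>t\}$ thus range in a class of VC dimension $O(Jm)$. Integrating the second VC bound over $t\in[-1,1]$, we obtain with probability at least $0.99$
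$$\sum Pg\le\tfrac12\big(\|Q^*\|_1-\|Q\|_1\big)+O(\epsilon^2).$$

5. *The distance.* Let $\Delta=\sum(Q^*+Q)g^2$ and $d^*=d_H(P,Q^*)$. The identity $\sum Q^*g=\tfrac12(\|Q^*\|_1-\|Q\|_1)+\Delta/2$ gives
$$\Delta/2\le\sum(Q^*-P)g+O(\epsilon^2).$$
   Write $Q^*-P=2\sqrt{Q^*}(\sqrt{Q^*}-\sqrt P)-(\sqrt{Q^*}-\sqrt P)^2$. By the Cauchy-Schwarz inequality, the sum is at most $2d^*\sqrt\Delta+d^{*2}$. So $\sqrt\Delta\le(2+\sqrt6)d^*+O(\epsilon)$. Since $d_H(Q,Q^*)\le\sqrt\Delta$,
$$d_H(P,Q)\le(3+\sqrt6)(1+\sqrt2)\,d+O(\epsilon)\le13.2\,d+O(\epsilon).$$

6. *The output.* In $p$, replace each atom $a_\theta$ by $F_{\bar\theta}$, now taken on all of $\Sigma^*$. The resulting function $Q'$ is within $O(\epsilon^2)$ of $Q$ in $\|\cdot\|_1$ on words shorter than $N$. Its mass on longer words is at most the mass of $Q$ at the extra point. So $d_H(P,Q')\le d_H(P,Q)+O(\epsilon)$.

   The function $Q'$ is computed by a disjoint union of non negative MA with at most $s^2$ states each. Normalize it into a PFA $H$, which at most doubles the distance to $P$. If $Q'=0$, any one-state PFA satisfies the same bound. □

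A PFA is a mixture of its connected components, so Theorem 2 applies to large automata whose connected components are small. The same holds for small *strongly* connected components, provided that no path meets many of them.

**Corollary 1**
*Let $A$ be a PFA of size at most $n$ whose words have expected length at most $L$. Suppose that each strongly connected component has size at most $s$ and that each path meets at most $r$ components. Given these bounds and independent words from $P_A$, one can compute, with probability at least $9/10$, a PFA within $\epsilon$ of $P_A$ in variation distance, in time*
$$2^{(rs)^{O(1)}}\,n^{O(r)}\,(L/\epsilon)^{O(1)} .$$

**Proof.** Classify the paths by their initial state and by the sequence of transitions that they use between components. There are $n^{O(r)}$ classes. The paths of one class form a non negative MA of size at most $r(s+1)$, which normalizes into a PFA. Thus $P_A\in\mathcal M(n^{O(r)},r(s+1))$. Apply Theorem 2 with a precision $\epsilon'$ equal to a small constant times $\epsilon$, and with the length bound $L/\epsilon'^2$ given by Markov's inequality. □

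## 5 Conclusion

Mixtures of PFA can be learned from an arbitrary source, given a bound on the length of most words, in a time whose only super-polynomial factor depends on the size of one component. The time is fully polynomial when this size is at most a small fixed power of $\log(nL/\epsilon)$. This provides a subclass of the kind sought in (1): it is non deterministic, it has unboundedly many states, and it is defined by the structure alone.

The algorithm is not practical, as its constants are large. It does not return a mixture with the fewest components. The constant factor is obtained for the Hellinger distance: for a source at variation distance $\alpha$ from the class, Theorem 2 gives only $O(\sqrt\alpha+\epsilon)$ in variation distance. We do not know whether $O(\alpha+\epsilon)$ can be reached in the same time.

## References

1. Denis, F., Esposito, Y.: Identification in the limit of probabilistic non deterministic automata and undecidable problem for multiplicity automata. LIF-CMI, Marseille (2004)
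2. Abe, N., Warmuth, M.: On the computational complexity of approximating distributions by probabilistic automata. Machine Learning **9** (1992) 205–260
3. Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R.E., Sellie, L.: On the learnability of discrete distributions. In: STOC (1994) 273–282
4. Clark, A., Thollard, F.: PAC-learnability of probabilistic deterministic finite state automata. Journal of Machine Learning Research **5** (2004) 473–497
5. Palmer, N., Goldberg, P.W.: PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. In: ALT (2005)
6. Mossel, E., Roch, S.: Learning nonsingular phylogenies and hidden Markov models. In: STOC (2005)
7. Hsu, D., Kakade, S.M., Zhang, T.: A spectral algorithm for learning hidden Markov models. In: COLT (2009)
8. Gupta, R., Kumar, R., Vassilvitskii, S.: On mixtures of Markov chains. In: NIPS (2016)
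9. Kausik, C., Tan, K., Tewari, A.: Learning mixtures of Markov chains and MDPs. In: ICML (2023)
10. Kakade, S.M., Krishnamurthy, A., Mahajan, G., Zhang, C.: Learning hidden Markov models using conditional samples. arXiv:2302.14753 (2023)
11. Liu, A., Moitra, A.: Model stealing for any low-rank language model. arXiv:2411.07536 (2024)
12. Li, J., Schmidt, L.: Robust and proper learning for mixtures of Gaussians via systems of polynomial inequalities. In: COLT (2017)
13. Brody, J., Verbin, E.: The coin problem and pseudorandomness for branching programs. In: FOCS (2010)
14. Steinberger, J.: The distinguishability of product distributions by read-once branching programs. In: CCC (2013)
15. Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer (2001)
16. Baraud, Y., Birgé, L.: Rho-estimators revisited: general theory and applications. Annals of Statistics **46** (2018)
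17. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry. Second edition, Springer (2006)
18. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.: Learnability and the Vapnik-Chervonenkis dimension. Journal of the ACM **36** (1989) 929–965
19. Dwork, C., Roth, A.: The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science **9** (2014)
20. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. Journal of Computer and System Sciences **74** (2008) 97–114
21. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Research Logistics Quarterly **3** (1956) 95–110
22. Suresh, A.T.: Robust hypothesis testing and distribution estimation in Hellinger distance. In: AISTATS (2021)
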